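# A SHORT PROOF OF QUANTILE-ANCHORED TAIL PROTECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small change in a forecast can produce a large jump in its empirical tail-calibration curve. Anonymous (2026) shows that quantile-anchored source transfer (QAST) nevertheless keeps the combined-ratio supremum distance (CRSD) within $(1-\kappa)h$ of a baseline's, and preserves the baseline's protected tail counts, for all outcomes and aggregation weights. We prove this theorem in three short paragraphs, with the same constant and no auxiliary lemmas. One formula, evaluated at the observed outcome, gives the exact counts, and one chain of inequalities then gives the bound. The source forecasts need not be continuous. The same formula shows that the radius is sharp in both directions for every grid, and yields the limiting CRSD of a learned mixture without martingale arguments.

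## 1 INTRODUCTION

Nearby forecasts need not have nearby calibration curves. Example 2.1 shows that an arbitrarily small change in one probability integral transform (PIT) value can move the empirical combined ratio by two in the supremum norm. The distance of this curve from the diagonal is much more stable. We study the main theorem of Anonymous (2026, Theorem 3.1), which bounds the change in that distance when source forecasts reshape a baseline within its tail-quantile cells.

The original proof passes through three lemmas. The first establishes several properties of each transferred cumulative distribution function (CDF) over the whole tail. The second introduces a convex class of laws to carry these properties to the aggregate. The third compares CRSD values in four cases.

Our approach is to evaluate the aggregate directly, at the realized outcome. There the sources, weights and fallback rule act through a single number $u\in[0,1]$. The baseline PIT lies a fraction $s\in(0,1]$ of the way through a grid interval, and the aggregate PIT lies a fraction $\kappa s+(1-\kappa)u$ of the way through the same interval. This second fraction is again in $(0,1]$, which preserves the counts. It is also within $1-\kappa$ of $s$, which gives the radius.

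Our main contribution is the resulting proof in Section 3.2. Like the original, it compares PITs before comparing counts, but it needs neither the analysis of individual experts nor the convex class, and it has no endpoint cases. We then record two consequences of the calculation: sharpness for every grid (Section 3.3) and a pathwise comparison with any transferred expert (Section 4). The main proof uses neither.

### 1.1 Related work

Allen et al. (2025) introduce tail calibration and the combined-ratio diagnostic. Wessel et al. (2026) penalize tail miscalibration during training, while Shahroudi & Kull (2026) recalibrate a fitted forecast above a fixed threshold. The QAST construction and its protection theorem are due to Anonymous (2026), who relates the cell reweighting to Jeffrey's rule (Diaconis & Zabell, 1982). That paper contains the only earlier proof of the theorem that we know. The observation that a positive baseline component is what preserves the counts also comes from there.

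When the forecast exceedance mass equals the number of exceedances, CRSD is the star discrepancy of the excess PITs. Moving each point by at most $r$ changes the star discrepancy by at most $r$ (Niederreiter, 1992, Lemma 2.5), and Anonymous (2026, Lemma A.3) proves this for an arbitrary common denominator. Our last step uses the classical device behind that fact: shift the test point and clip it to the unit interval. We carry out the step in full.

Section 4 also discards a small set of exceptional observations, as in the usual proof of Slutsky's theorem. The resulting square root is familiar from bounds on Kolmogorov distance in terms of Wasserstein distance; see Pagès & Panloup (2026, Theorem 3.4).

## 2 FORECASTS AND THE COMBINED RATIO

**Setting.** Fix a threshold $v\ge0$. Each date $t$ has a baseline CDF $F_{0t}$, source CDFs $P_{1t},\dots,P_{Kt}$ and an outcome $Y_t\ge0$. All forecasts are probability distributions on $[0,\infty)$. We work on one realized path, so it does not matter how these objects were generated.

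**Assumption 2.1** (Baseline regularity)**.** *For each $t$, $p_t=1-F_{0t}(v)>0$, and the excess CDF*
$$E_{0t}(x)=\frac{F_{0t}(v+x)-F_{0t}(v)}{p_t}$$
*maps some interval $[0,x_t)$, with $0<x_t\le\infty$, continuously and strictly increasingly onto $[0,1)$.*

This is Assumption 2.1 of Anonymous (2026) with the continuity requirement on the sources removed.

Let $M_t=\mathbf 1\{Y_t>v\}$ and $N_n=\sum_{t\le n}M_t$. When $M_t=1$, a forecast $F_{it}$ with $F_{it}(v)<1$ has excess PIT
$$Z_{it}=\frac{F_{it}(Y_t)-F_{it}(v)}{1-F_{it}(v)}.$$
Its counts, exceedance mass, residuals and CRSD are
$$
\begin{aligned}
A_i(q;n)&=\#\{t\le n: M_t=1,\ Z_{it}\le q\}, & D_i(n)&=\sum_{t\le n}[1-F_{it}(v)],\\
H_i(q;n)&=A_i(q;n)-qD_i(n), & \widehat C_i(n)&=\sup_{q\in[0,1]}\left|\frac{A_i(q;n)}{D_i(n)}-q\right|.
\end{aligned}\tag{1}
$$
The function $A_i(\cdot\,;n)/D_i(n)$ is the combined ratio. We omit $n$ when it is fixed.

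**Example 2.1** (Close PITs with distant curves)**.** Take one date, a forecast exceedance probability of $1/2$, and an exceedance with PIT $z\in(0,1]$. The combined ratio is $2\cdot\mathbf 1\{q\ge z\}$, so the CRSD is $\max\{z,2-z\}=2-z$. Distinct PITs $z,z'$ therefore give curves at supremum distance two, although their CRSD values differ by only $|z-z'|$. This is why we compare the curves at shifted arguments.

## 3 QUANTILE CELLS AND PATHWISE PROTECTION

We recall the construction, prove the theorem, and then examine its constant.

### 3.1 The transferred forecasts

Fix $\kappa\in(0,1)$, $\epsilon_{\rm cell}\in[0,1)$ and a grid $0=q_0<\dots<q_J=1$ with $J\ge1$. Write
$$h_j=q_j-q_{j-1},\qquad h=\max_jh_j,\qquad \delta=(1-\kappa)h.$$
The cuts are $b_{tj}=v+E_{0t}^{-1}(q_j)\in[v,v+x_t)$ for $0\le j<J$, and $b_{tJ}=\infty$. They divide the line into the body $C_{t0}=(-\infty,v]$ and the tail cells $C_{tj}=(b_{t,j-1},b_{tj}]$, the last of which is unbounded. The baseline masses of these cells are $m_{t0}=1-p_t$ and $m_{tj}=p_th_j$ for $j\ge1$. A body of mass zero is omitted.

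Let $Q^0_{tj}$ be the baseline conditioned on $C_{tj}$, and set $P_{0t}=F_{0t}$. For $0\le k\le K$, let $Q_{ktj}$ be $P_{kt}$ conditioned on $C_{tj}$ if $P_{kt}$ gives that cell mass greater than $\epsilon_{\rm cell}$. Otherwise use the fallback $Q_{ktj}=Q^0_{tj}$. We use the same symbol for a law and its CDF. For weights $w_{kt}\ge0$ with $\sum_kw_{kt}=1$, the transferred experts and their aggregate are
$$F^*_{kt}=\sum_jm_{tj}\{\kappa Q^0_{tj}+(1-\kappa)Q_{ktj}\},\tag{2}$$
$$F^A_t=\sum_{k=0}^Kw_{kt}F^*_{kt}=\sum_jm_{tj}\Big\{\kappa Q^0_{tj}+(1-\kappa)\sum_{k=0}^Kw_{kt}Q_{ktj}\Big\}.\tag{3}$$
In (1), the index $i=A$ refers to the aggregate and $i=0$ to the baseline.

### 3.2 A direct proof of the pathwise bound

**Theorem 3.1** (Pathwise protection; Anonymous, 2026)**.** *Under Assumption 2.1, for all sources, outcomes and weights, all $n\ge1$ and all $0\le j\le J$,*
$$
\begin{gathered}
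D_A(n)=D_0(n)=\sum_{t\le n}p_t,\qquad A_A(q_j;n)=A_0(q_j;n),\\
H_A(q_j;n)=H_0(q_j;n),\qquad |\widehat C_A(n)-\widehat C_0(n)|\le(1-\kappa)h.
\end{gathered}\tag{4}
$$
*If $N_n=0$, then $\widehat C_A(n)=\widehat C_0(n)=1$.*

*Proof.* Each expression in braces in (3) is a probability law on $C_{tj}$. Hence $F^A_t$ is a probability law with the baseline's cell masses, and $D_A=D_0=\sum_{t\le n}p_t=:D>0$. If $N_n=0$, all counts vanish and both CRSD values are $\sup_{q\in[0,1]}q=1$.

Suppose $Y_t\in C_{tj}$ with $j\ge1$. Put $s=Q^0_{tj}(Y_t)$ and $u=\sum_kw_{kt}Q_{ktj}(Y_t)$. The earlier tail cells have total mass $p_tq_{j-1}$, so
$$Z_{0t}=q_{j-1}+h_js,\qquad Z_{At}=q_{j-1}+h_j\{\kappa s+(1-\kappa)u\}.\tag{5}$$
Here $s,u\in[0,1]$, and $s>0$ because the baseline increases strictly just to the right of $b_{t,j-1}<v+x_t$. Thus both PITs lie in $(q_{j-1},q_j]$, and they differ by $(1-\kappa)h_j|u-s|\le\delta$. In particular, each is at most $q_\ell$ exactly when $j\le\ell$. The counts, and hence the residuals, agree on the grid.

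For $q\in[0,1]$, let $q^-=\max\{q-\delta,0\}$ and $q^+=\min\{q+\delta,1\}$. The two PITs lie in $(0,1]$ and differ by at most $\delta$, so $Z_{0t}\le q^-\Rightarrow Z_{At}\le q\Rightarrow Z_{0t}\le q^+$. Counting, and using the definition of $\widehat C_0$ at $q^\pm$, gives
$$q-\delta-\widehat C_0\ \le\ \frac{A_0(q^-)}D\ \le\ \frac{A_A(q)}D\ \le\ \frac{A_0(q^+)}D\ \le\ q+\delta+\widehat C_0.\tag{6}$$
Thus $\widehat C_A\le\widehat C_0+\delta$. This paragraph uses only facts that are symmetric in the two forecasts, so also $\widehat C_0\le\widehat C_A+\delta$. □

**Remark 3.1** (Boundary behavior)**.** Formula (5) covers the boundary situations without further argument. An outcome on an interior cut, or beyond a finite baseline endpoint, has $s=1$. A gap in a source's support, a source atom or an active fallback changes only $u$. The levels $q_0=0$ and $q_J=1$ are the instances $\ell=0$ and $\ell=J$.

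### 3.3 Sharpness for every grid

Anonymous (2026, Proposition A.2) proves that the radius is sharp for uniform grids with $J\ge2$. Taking $u=0$ or $u=1$ in (5) removes both restrictions.

**Proposition 3.1** (Two-sided sharpness)**.** *Fix any grid, $\kappa$ and $\epsilon_{\rm cell}$. For every $d$ with $0<|d|<\delta$, there is an instance satisfying Assumption 2.1, with one date and one continuous source, in which $\widehat C_A(1)-\widehat C_0(1)=d$.*

The proof, in Appendix A, combines (5) with Example 2.1.

## 4 LEARNED WEIGHTS AND LIMITING CRSD

The same two steps compare the aggregate with any transferred expert. Let the index $i=k$ in (1) refer to $(F^*_{kt})_t$. This is consistent for $k=0$, since $F^*_{0t}=F_{0t}$. Write
$$W_k(n)=\sum_{t\le n}M_t(1-w_{kt})$$
for the weight given to the other experts on exceedance dates.

**Proposition 4.1** (Pathwise comparison with a transferred expert)**.** *Under Assumption 2.1, on every path and for all $n\ge1$ and $0\le k\le K$,*
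$$|\widehat C_A(n)-\widehat C_k(n)|\le2\sqrt{\frac{\delta\,W_k(n)}{D_0(n)}}.\tag{7}$$

Because (7) is deterministic, limits follow without any analysis of the dependence between weights and outcomes.

**Corollary 4.1** (Limiting CRSD)**.** *Under Assumption 2.1, let the threshold, construction parameters, baseline and sources be deterministic and constant in $t$, with $p_t=p$. Let the outcomes be iid. If $n^{-1}\sum_{t\le n}w_{kt}\to1$ in probability, then*
$$\widehat C_A(n)\xrightarrow{p}c_k:=\sup_{q\in[0,1]}\left|\frac{\mathbb P(M_1=1,\ Z_{k1}\le q)}p-q\right|.$$

Both results are proved in Appendix B.

**The iid construction.** In Anonymous (2026, Section 4.3), the true exceedance probability is $p$ and the true excess is uniform on $[0,1]$. The baseline excess CDF $E_0$ is an increasing homeomorphism of $[0,1]$, and the transferred source has excess CDF $E_1(x)=\zeta E_0(x)+(1-\zeta)x$ with $\zeta\in(0,1)$. Consequently
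$$c_k=\sup_{q\in[0,1]}|E_k^{-1}(q)-q|=\sup_{x\in[0,1]}|x-E_k(x)|,\qquad c_1=\zeta c_0.$$
Any rule whose average source weight tends to one in probability therefore has limiting CRSD $\zeta c_0$. This replaces the inverse-CDF and martingale argument (Lemma B.6) used for that limit in the original Theorem 4.2. We do not reprove the convergence of the weights under that paper's learning rule, and (7) does not reproduce its finite-sample concentration bound.

## 5 DISCUSSION

Tail protection rests on one fact about numbers: mixing $s\in(0,1]$ with $u\in[0,1]$, with weight $\kappa>0$ on $s$, gives a number in $(0,1]$ within $1-\kappa$ of $s$. Strict increase of the baseline supplies $s>0$, and nothing is required of $u$ beyond its range. Theorem 3.1 therefore holds, with the same proof, if the last expression in (3) uses a different weight vector in each cell. As in the original, the guarantee is relative to the baseline and does not assert that either forecast is calibrated.

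## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 3.2 contains the whole proof of Theorem 3.1 and uses no external result. The only external theorem used in any proof is the Glivenko–Cantelli theorem, stated in Appendix B.

## APPENDIX

Appendix A proves the sharpness statement, and Appendix B proves the results of Section 4.

## A SHARPNESS OF THE RADIUS

*Proof of Proposition 3.1.* Take $v=1$ and a baseline uniform on $[0,2]$. Then $p_1=1/2$, and the finite cuts are $1+q_0,\dots,1+q_{J-1}$. Choose $j$ with $h_j=h$ and any $s\in(0,1)$, and let $Y_1=1+q_{j-1}+hs$.

Give weight one to a source that is uniform either on $[Y_1,1+q_j]$ or on $[1+q_{j-1},Y_1]$. It assigns mass $1>\epsilon_{\rm cell}$ to cell $j$, so the fallback is inactive there. In (5), the first choice gives $u=0$ and the second gives $u=1$. By Example 2.1,
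$$\widehat C_A(1)-\widehat C_0(1)=Z_{01}-Z_{A1}=\delta(s-u).$$
As $s$ varies, this takes every value in $(0,\delta)$ when $u=0$ and every value in $(-\delta,0)$ when $u=1$. □

## B COMPARISON WITH A TRANSFERRED EXPERT

*Proof of Proposition 4.1.* Expert $k$ is the aggregate with all weight on $k$. It therefore has denominator $D=D_0(n)$, and its PITs lie in $(0,1]$ and satisfy (5) with $u$ replaced by $u_k=Q_{ktj}(Y_t)$. Since
$$|u-u_k|\le\sum_{l\ne k}w_{lt}|u_l-u_k|\le1-w_{kt},$$
we have $|Z_{At}-Z_{kt}|\le\delta(1-w_{kt})$ on each exceedance.

Fix $r>0$. At most $\delta W_k/r$ exceedances have $|Z_{At}-Z_{kt}|>r$. Put $q^-=\max\{q-r,0\}$ and $q^+=\min\{q+r,1\}$. On every other exceedance, $Z_{kt}\le q^-\Rightarrow Z_{At}\le q\Rightarrow Z_{kt}\le q^+$. Hence
$$A_k(q^-)-\frac{\delta W_k}r\ \le\ A_A(q)\ \le\ A_k(q^+)+\frac{\delta W_k}r.$$
Divide by $D$, bound the outer counts as in (6), and then exchange the two forecasts. This gives
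$$|\widehat C_A-\widehat C_k|\le r+\frac{\delta W_k}{rD}.$$
Taking the infimum over $r>0$ proves (7). □

*Proof of Corollary 4.1.* Here $D_0(n)=np$ and $W_k(n)\le\sum_{t\le n}(1-w_{kt})$, so the right side of (7) tends to zero in probability. It remains to find the limit of $\widehat C_k(n)$.

The Glivenko–Cantelli theorem states that the empirical CDF of iid real random variables converges uniformly, almost surely, to their common CDF. Apply it to the iid variables equal to $Z_{kt}$ when $M_t=1$ and to $2$ otherwise. Their empirical CDF on $[0,1]$ is $A_k(q;n)/n$. Dividing by $p$ shows that $\widehat C_k(n)\to c_k$ almost surely. □
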